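\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
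\newcommand{\cK}{\mathcal{K}}
\newcommand{\OPF}{\mathcal{OPF}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Optimal Power Flow Operator Under Independent Random Offers: Exact Law and Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of the DC optimal power flow (OPF) problem jumps when costs change, and a meshed network can amplify a change in load by an arbitrary factor. We show that its distribution is much more regular. Suppose that generator costs and capacities are independent and continuously distributed. Then, at each fixed load, the optimal dispatch has exactly the law of the solution of a convex twin problem, in which explicit convex cost functions replace the random linear costs. These functions depend on neither the network nor the load. They are quadratic for exponential data and truncated logarithmic barriers for uniform data. The result follows from an invariance theorem for independent random supply curves, which also covers convex relaxations and price-supported solutions of the AC model. Under hazard rate bounds on costs and capacities, and with price-responsive loads, we deduce that the law of the DC dispatch is Lipschitz in the load in the $\infty$-Wasserstein distance. The constant is sharp and does not depend on the size, topology or susceptances of the network. No such bound holds with the offers held fixed, even for typical offers. One consequence is a network-independent differential privacy guarantee against observers who do not know the offers. For convex models and data with bounded densities, we also express the joint density of dispatch and prices as a single determinant.
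\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} DC optimal power flow (OPF) problem dispatches $n$ generators by solving a linear program of the form
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\underset{\x}{\text{minimize}} & \f^\T\x\\
\text{subject to} & (\x,\s)\in\cP,\quad \x\le\bu .
\end{array}
\end{equation}
Here $\s$ is the load, $\f$ lists the unit costs, and $\bu$ lists the available capacities. The polyhedron $\cP$ encodes Kirchhoff's laws and all fixed limits.

Zhou, Anderson and Low \cite{ZAL} regard \eqref{eq:lp} as an operator from load to dispatch. They fix the network and show that an arbitrarily small change in the costs and limits makes this operator single valued and almost everywhere differentiable. A main motivation is to bound its sensitivity, for use in data privacy and real-time control. Their results also expose an obstacle. Every independent set of $n-1$ inequalities is binding for some data, and the resulting Jacobians can be large and difficult to search \cite{AZL,ZALdp}.

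We too fix the network and perturb costs and limits, but we ask for the \emph{distribution} of the dispatch. This question has an exact answer. In the simplest case, let $u_i$ and $\bar f_i-f_i$ be independent exponential variables with means $\rho$ and $\sigma$, where $\bar\f$ is a nominal cost vector. Then, for every network and every load, the solution of \eqref{eq:lp} has the same law as the solution of
\begin{equation}\label{eq:qp}
\begin{array}{ll}
\underset{\x}{\text{minimize}} & \bar\f^\T\x+\dfrac{\sigma}{2\rho}\|\bu-\x\|^2\\[2mm]
\text{subject to} & (\x,\s)\in\cP,\quad \x\le\bu .
\end{array}
\end{equation}
No limit is taken. A random vertex is distributed exactly as the minimizer of a strongly convex function.

Our results are as follows.
\begin{enumerate}
\item Suppose that generators submit independent random supply curves, none of which contains a given point with positive probability. Then the joint law of dispatch and prices at a fixed load depends only on the one-point distributions of the curves (Theorem~\ref{thm:inv}). It follows that \eqref{eq:lp} has an explicit convex twin, like \eqref{eq:qp}, whenever costs and capacities are independent and continuously distributed (Theorem~\ref{thm:twin}).
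\item Suppose also that capacities have hazard rate at least $1/\rho$, costs have reverse hazard rate at most $1/\sigma$, and loads respond to prices with slope $\gamma$. Then the dispatches at any loads $\s,\s'$ can be coupled so that, with probability one,
\[
\|\x-\x'\|\le\frac12\sqrt{\frac{\rho}{\sigma\gamma}}\,\|\s-\s'\|
\]
on every DC network (Theorem~\ref{thm:sens}). The constant is optimal. If the same offers are used at both loads, the amplification can instead be of order at least $n^{1/4}$ with probability tending to one (Theorem~\ref{thm:sharp}).
\item For convex network models and independent costs and capacities with bounded densities, the joint density of dispatch and prices is one $n\times n$ determinant (Theorem~\ref{thm:dens}).
\end{enumerate}

The second result removes the network from the privacy problem that motivates \cite{ZAL}, provided that the observer does not know the offers. The whole dispatch vector can then be released with a noise level that is the same for all networks (Corollary~\ref{cor:dp}). If each generator shares a bus with its own responsive load, the twin also gives a dimension-free variance bound (Theorem~\ref{thm:var}).

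\subsection{Related Work}

Finding the law of a random linear program is the classical distribution problem of stochastic programming \cite{Prekopa}. The usual description is a mixture over optimal bases, of which there may be exponentially many. For OPF, the likely bases can be found by sampling \cite{Ng}. Limit laws are known for vanishing noise in the right-hand side \cite{KMZ,LBN}. Our results hold at every noise level and involve no enumeration of bases.

Random costs are known to act as a regularizer for the \emph{mean} solution of a linear program \cite{HS,Berthet}. That regularizer is defined by convex conjugation and in general depends on the feasible set. Theorem~\ref{thm:twin} matches the \emph{entire law}, with a regularizer that is explicit, separable and the same for all feasible sets. A scalar precedent for an exact smoothing identity is Schuchman's theorem on dithered quantization \cite{Schuchman}.

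The closest ideas come from auction theory. Wilson \cite{Wilson} and Anderson and Philpott \cite{AP} describe the random market facing one bidder by a single function of quantity and price. Anderson, Holmberg and Philpott \cite{AHP} introduced the offer distribution function to study mixed strategies at a single bus. Lemma~\ref{lem:cross} is in substance the observation behind these works. We combine it with monotonicity of the network and Lindeberg's device of replacing independent variables one at a time, which yields the joint law at all buses. Stepped and smooth offers have also been related through a limit of many steps \cite{HNR}. Our equivalence is exact for a single step.

The privacy guarantee in \cite{ZALdp} depends on a monotonicity parameter of the network, which can grow linearly with the number of buses even on a cycle. That guarantee does not need secret offers, whereas ours does. The idea of calibrating noise to an $\infty$-Wasserstein distance is due to Song, Wang and Chaudhuri \cite{SWC}. Our contribution is the bound on this distance.

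\subsection{Article Outline}

Section~\ref{sec:back} sets up the model. Section~\ref{sec:prop} proves the invariance theorem and constructs the twin. Section~\ref{sec:sens} treats sensitivity, privacy and fluctuations. Section~\ref{sec:comp} computes the density, and Section~\ref{sec:ex} gives two examples. Longer proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection*{Notation}

Inequalities between vectors hold componentwise, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. For a distribution function $G$ and $0<p<1$, put $G^{-1}(p)=\inf\{y:G(y)\ge p\}$. For two random vectors, $W_\infty(\x,\x')$ is the infimum of all $r$ such that their laws can be coupled with $\|\x-\x'\|\le r$ almost surely. When a random problem may have no solution, the law of its solution is a measure whose total mass is the probability that a solution exists.

\subsection{System Model}

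There are $n$ generator buses and $N_{\rm L}$ load buses. The network is described by a closed set $\cP\subseteq\Real_+^n\times\Real^{N_{\rm L}}$. It consists of the pairs $(\x,\bd)$ of generation and served load that the network can carry.

In the \emph{DC model}, $(\x,\bd)\in\cP$ if $\zero\le\x\le\bar\x$ and some angle vector $\boldsymbol\theta$ satisfies
\[
\mathbf{CBC}^\T\boldsymbol\theta=\begin{bmatrix}\x\\-\bd\end{bmatrix},
\qquad
\underline{\mathbf p}\le\mathbf{BC}^\T\boldsymbol\theta\le\overline{\mathbf p}.
\]
Here $\mathbf C$ is the incidence matrix and $\mathbf B$ is the diagonal matrix of susceptances. The nameplate ratings $\bar\x>\zero$ and the line limits $\underline{\mathbf p}\le\zero\le\overline{\mathbf p}$ are fixed and may be infinite. This $\cP$ is a polyhedron containing the origin.

In the \emph{AC model}, $\cP$ is the set of real powers compatible with the AC equations and the operating limits, including bounds on voltage magnitudes. It is closed but need not be convex. The semidefinite and second-order cone relaxations give closed convex sets.

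\subsection{Optimal Power Flow}

Unserved load $\mathbf z=\s-\bd$ incurs a penalty $\psi(\mathbf z)$ of one of three types.
\begin{itemize}
\item \emph{Rigid loads:} $\psi(\zero)=0$, and $\psi=+\infty$ elsewhere. This is the model of \cite{ZAL}.
\item \emph{Capped prices:} $\psi(\mathbf z)=\Lambda\|\mathbf z\|_1$ with $\Lambda>0$.
\item \emph{Responsive loads:} $\psi(\mathbf z)=\|\mathbf z\|^2/(2\gamma)$ with $\gamma>0$. A load facing price $\lambda_j$ then consumes $s_j-\gamma\lambda_j$.
\end{itemize}
Define
\[
\Phi_\s(\x)=\inf\{\psi(\s-\bd):(\x,\bd)\in\cP\}.
\]
Since $\psi$ has compact sublevel sets, $\Phi_\s$ is lower semicontinuous and the infimum is attained when finite. If $\cP$ is convex, so is $\Phi_\s$.

Generator $i$ has a closed proper convex cost $c_i:\Real\to\Real\cup\{+\infty\}$, and the OPF problem is
\begin{equation}\label{eq:opf}
\underset{\x}{\text{minimize}}\quad\sum_{i=1}^n c_i(x_i)+\Phi_\s(\x).
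\end{equation}
The \emph{offer} of generator $i$ is its supply curve $\cC_i=\{(x,y):y\in\partial c_i(x)\}$. A \emph{block offer} has $c_i(x)=f_ix$ for $x\le u_i$ and $c_i(x)=+\infty$ for $x>u_i$. The fixed limits on $x_i$ belong to $\cP$. Block offers and rigid loads give \eqref{eq:lp}.

Let $\Gamma$ be the set of pairs $(\x,\y)$ such that $\Phi_\s(\x)$ is finite and $\x$ minimizes $\x'\mapsto\Phi_\s(\x')+\y^\T\x'$. It is closed by lower semicontinuity. Adding two optimality inequalities gives
\begin{equation}\label{eq:mono}
(\x-\x')^\T(\y-\y')\le0
\end{equation}
for all $(\x,\y),(\x',\y')\in\Gamma$, whether or not $\cP$ is convex.

\begin{definition}
An \emph{outcome} is a pair $(\x,\y)\in\Gamma$ with $(x_i,y_i)\in\cC_i$ for every $i$.
\end{definition}

An outcome is a dispatch together with prices that support it. Write the objective of \eqref{eq:opf} as
\[
\sum_i\big[c_i(x_i)-y_ix_i\big]+\big[\Phi_\s(\x)+\y^\T\x\big].
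\]
At an outcome each bracket is minimal, so $\x$ solves \eqref{eq:opf} globally. Any other solution $\x'$ must also minimize each bracket, so $(\x',\y)$ is again an outcome. A unique outcome therefore implies a unique optimal dispatch.

\subsection{OPF as a Random Operator}

The offers are exactly the maximal monotone subsets of $\Real^2$ \cite[Sec.~24]{Rock}. By Minty's parametrization \cite{Minty}, they are exactly the sets
\[
\cC=\{(x,y):y-x=\phi(x+y)\}
\]
with $\phi:\Real\to\Real$ a $1$-Lipschitz function. We give these functions the topology of locally uniform convergence. A random offer is a Borel random element of this space.

\begin{definition}
The \emph{distribution function} of a random offer is
\[
F(x,y)=\Prob\big(\phi(x+y)\le y-x\big).
\]
The offer is \emph{diffuse} if $\Prob((x,y)\in\cC)=0$ for every $(x,y)$.
\end{definition}

Thus $F(x,y)$ is the probability that $(x,y)$ lies on the curve or to its upper left. Knowing $F$ is the same as knowing the law of $\phi(\tau)$ for each single $\tau$, and the offer is diffuse exactly when these laws have no atoms. The function $F$ does not determine the shape of the individual curves.

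\begin{assumption}\label{A1}
The offers $\cC_1,\dots,\cC_n$ are independent and diffuse.
\end{assumption}

The network and the load are deterministic. Common influences, such as weather, fuel prices or line outages, can be handled by conditioning on them, provided that our assumptions hold conditionally.

\section{Operator Properties}\label{sec:prop}

In the first two subsections, $\Gamma$ may be any closed subset of $\Real^n\times\Real^n$ satisfying \eqref{eq:mono}.

\subsection{Uniqueness}

Call $\cD\subseteq\Real^2$ \emph{decreasing} if $(x-x')(y-y')\le0$ for all $(x,y),(x',y')\in\cD$.

\begin{lemma}\label{lem:cross}
Let $\cD$ be a fixed decreasing set, and let $\cC$ be a diffuse random offer with distribution function $F$. Almost surely, $\cC\cap\cD$ has at most one point. If $\cD$ is compact, then $\Prob(\cC\cap\cD\ne\emptyset)$ depends only on $\cD$ and $F$.
\end{lemma}
\begin{IEEEproof}
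See Appendix~\ref{app:lem}.
\end{IEEEproof}

Seen from one generator, the rest of the system is a decreasing set. Write $\pi_i(\x,\y)=(x_i,y_i)$.

\begin{lemma}\label{lem:res}
Fix all offers except $\cC_i$, and let
\[
\cR_i=\{(\x,\y)\in\Gamma:(x_j,y_j)\in\cC_j\text{ for all }j\ne i\}.
\]
Then $\cR_i$ is closed and $\pi_i(\cR_i)$ is decreasing.
\end{lemma}
\begin{IEEEproof}
The set $\cR_i$ is an intersection of closed sets. For two of its points, $(x_j-x_j')(y_j-y_j')\ge0$ for every $j\ne i$, because $\cC_j$ is monotone. By \eqref{eq:mono}, the remaining product is nonpositive.
\end{IEEEproof}

\begin{proposition}\label{prop:uniq}
Under Assumption~\ref{A1}, there is almost surely at most one outcome.
\end{proposition}
\begin{IEEEproof}
Fix $i$ and an integer $k\ge1$. Consider the event that two outcomes of norm at most $k$ have images under $\pi_i$ at distance at least $1/k$. By compactness, this is a closed set of offer profiles. On this event, $\cC_i$ meets $\pi_i(\cR_i)$ twice. Given the other offers, that has probability zero by Lemmas~\ref{lem:cross} and~\ref{lem:res}. Apply Fubini's theorem and take the union over $i$ and $k$.
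\end{IEEEproof}

\subsection{Invariance}

\begin{theorem}\label{thm:inv}
Let $(\cC_i)$ and $(\cC_i')$ be two families satisfying Assumption~\ref{A1}. Suppose that $\cC_i$ and $\cC_i'$ have the same distribution function for each $i$. Then an outcome exists with the same probability for both families, and the outcomes have the same law.
\end{theorem}
\begin{IEEEproof}
Take the two families independent of each other, and let $\cK\subseteq\Real^n\times\Real^n$ be compact. The event that some outcome lies in $\cK$ is a closed set of offer profiles. For each $i$, it can be written as
\[
\cC_i\cap\pi_i(\cR_i\cap\cK)\ne\emptyset .
\]
By Lemma~\ref{lem:res}, the set $\pi_i(\cR_i\cap\cK)$ is compact and decreasing, and it depends only on the other offers. Condition on those offers. By Lemma~\ref{lem:cross}, the conditional probability of the event is unchanged when $\cC_i$ is replaced by $\cC_i'$. The same then holds for its unconditional probability.

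Make this replacement for $i=1,\dots,n$ in turn. We find that the two families give the same probability of an outcome in $\cK$. By Proposition~\ref{prop:uniq}, these probabilities are the values at $\cK$ of the two outcome laws. Finite Borel measures on $\Real^{2n}$ that agree on compact sets are equal.
\end{IEEEproof}

We may now choose the most convenient offer with a given distribution function. A natural choice is a random level curve of that function.

\begin{lemma}\label{lem:level}
Let $F$ be the distribution function of a diffuse offer. For all but countably many $p\in(0,1)$, the level set $\{F=p\}$ is an offer. If $U$ is uniform on $(0,1)$, then $\{F=U\}$ is a diffuse random offer with distribution function $F$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}

Theorem~\ref{thm:inv} and Lemma~\ref{lem:level} together give the following description of the law.

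\begin{corollary}\label{cor:rank}
Let Assumption~\ref{A1} hold, let $F_i$ be the distribution function of $\cC_i$, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. The system
\begin{equation}\label{eq:rank}
(\x,\y)\in\Gamma,\qquad F_i(x_i,y_i)=U_i\quad(1\le i\le n)
\end{equation}
almost surely has at most one solution, and this solution has the law of the outcome. In particular, if the outcome exists almost surely, then its ranks $F_i(x_i,y_i)$ are independent and uniform, whatever the network and the load.
\end{corollary}

\subsection{The Convex Twin}

We return to the linear costs of \cite{ZAL}.

\begin{assumption}\label{A2}
All offers are block offers. The $2n$ variables $f_i,u_i$ are independent, $u_i>0$, and the functions
\[
G_i(y)=\Prob(f_i\le y),\qquad H_i(x)=\Prob(u_i>x)
\]
are continuous.
\end{assumption}

\begin{definition}
The \emph{twin} is problem \eqref{eq:opf} with the costs
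\begin{equation}\label{eq:twin}
\hat c_i(x)=\int_0^x\mu_i(t)\,dt,\qquad
\mu_i(t)=G_i^{-1}\!\left(\frac{H_i(u_i)}{H_i(t)}\right)
\end{equation}
for $x\le u_i$, and $\hat c_i(x)=+\infty$ for $x>u_i$.
\end{definition}

The twin keeps the random capacities, but the random costs $f_i$ no longer appear. The function $\hat c_i$ is convex. It is strictly convex on every subinterval of its domain on which $H_i$ is strictly decreasing.

\begin{theorem}\label{thm:twin}
Let Assumption~\ref{A2} hold, and fix $\cP$, $\psi$ and $\s$.
\begin{enumerate}
\item The outcomes of \eqref{eq:opf} and of its twin have the same law.
\item If $\cP$ is convex, then almost surely either both problems are infeasible, or each has a unique outcome and a unique optimal dispatch. The two optimal dispatches have the same law.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:twin}.
\end{IEEEproof}

For convex $\cP$, we write $\OPF(\s)$ for the random optimal dispatch under the original block offers. Substitution in \eqref{eq:twin} gives two special cases.

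\begin{corollary}\label{cor:cases}
Let Assumption~\ref{A2} hold.
\begin{enumerate}
\item If $u_i$ and $\bar f_i-f_i$ are exponential with means $\rho$ and $\sigma$, then on $[0,u_i]$,
\[
\hat c_i(x)=\bar f_ix+\frac{\sigma}{2\rho}(u_i-x)^2+\text{constant}.
\]
\item If $u_i$ is uniform on $[\bar u_i-\rho,\bar u_i]$ and $f_i$ is uniform on $[\bar f_i,\bar f_i+\sigma]$, then
\[
\mu_i(t)=\bar f_i+\frac{\sigma(\bar u_i-u_i)}{\min\{\rho,\bar u_i-t\}} .
\]
\end{enumerate}
\end{corollary}

The first case is \eqref{eq:qp}. The second applies to arbitrarily small perturbations of nominal costs and capacities. Within distance $\rho$ of the nominal capacity, they act in law as the logarithmic barrier $-\log(\bar u_i-x)$ with random weight $\sigma(\bar u_i-u_i)$, cut off at $x=u_i$.

\begin{remark}
Theorem~\ref{thm:twin} concerns one load at a time. It does not match the joint law of the dispatches at two loads, nor the joint law of $(\x,\bu)$. Section~\ref{sec:sens} exploits the first of these differences.
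\end{remark}

\begin{remark}
For the AC model, part~1 describes the global optima that are supported by prices. For general nonconvex $\cP$ this restriction is needed. Take one generator, $\cP=\{(0,0),(1,1)\}$, $s=0$, and capped prices with $\Lambda=1$. If $u$ and $-f$ are standard exponential, the generator runs with probability $e^{-2}$. In the twin, $\hat c(1)=\frac12-u$, and it runs with probability $e^{-3/2}$.
\end{remark}

\section{On the OPF Sensitivity}\label{sec:sens}

\subsection{A Network-Independent Bound}

\begin{assumption}\label{A3}
The set $\cP$ is convex and contains a point of the form $(\zero,\bd)$. There are $\rho,\sigma>0$ such that
\begin{align*}
H_i(x+t)&\le e^{-t/\rho}H_i(x),\\
G_i(y+t)&\le e^{t/\sigma}G_i(y)
\end{align*}
for all $i$, all $x,t\ge0$ and all $y\in\Real$.
\end{assumption}

Every DC network satisfies the condition on $\cP$. The condition on $G_i$ holds when a nominal cost is perturbed by Laplace or logistic noise of scale $\sigma$. It forces negative costs to have positive probability, although this probability can be very small.

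The condition on $H_i$ holds for a capacity that is uniform on $[0,\rho]$ or exponential with mean at most $\rho$. It also allows derating to be rare. If $u_i$ is exponential with mean $\bar x_i/p$, then generator $i$ has its full nameplate rating available with probability $e^{-p}>1-p$.

\begin{theorem}\label{thm:sens}
Let Assumptions~\ref{A2} and~\ref{A3} hold, and let $\s,\s'$ be any two loads. With responsive loads,
\begin{equation}\label{eq:lip}
W_\infty\big(\OPF(\s),\OPF(\s')\big)\le\kappa\|\s-\s'\|,
\end{equation}
where $\kappa=\frac12\sqrt{\rho/(\sigma\gamma)}$. With capped prices,
\begin{equation}\label{eq:hold}
W_\infty\big(\OPF(\s),\OPF(\s')\big)^2\le\frac{2\rho\Lambda}{\sigma}\|\s-\s'\|_1 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $R_i=-\log H_i$. It maps $\{x\ge0:H_i(x)>0\}$ increasingly onto $[0,\infty)$, and its inverse is $\rho$-Lipschitz. The variables $\omega_i=R_i(u_i)$ are independent and standard exponential. For each $\om>\zero$, form the twin with $u_i=R_i^{-1}(\omega_i)$. By \eqref{eq:twin},
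\begin{equation}\label{eq:log}
\log G_i(\mu_i(t))=R_i(t)-\omega_i,\qquad 0\le t<u_i .
\end{equation}
For $0\le t<t'<u_i$, Assumption~\ref{A3} then gives
\[
\frac{t'-t}{\rho}\le R_i(t')-R_i(t)\le\frac{\mu_i(t')-\mu_i(t)}{\sigma}.
\]
Hence $\hat c_i$ is strongly convex on $[0,u_i]$ with modulus $\sigma/\rho$. The twin objective is lower semicontinuous, finite at $\zero$, and infinite outside $[\zero,\bu]$. It therefore has a unique minimizer, which we call $\Psi(\s,\om)$. By Theorem~\ref{thm:twin}, $\Psi(\s,\om)$ has the law of $\OPF(\s)$.

We couple the two loads by using the same $\om$. Let $(\x,\bd)$ and $(\x',\bd')$ be optimal in $\cP$ for the twin at $\s$ and $\s'$. Evaluate each objective at the other's minimizer, use strong convexity, and add the two inequalities. The generation costs cancel, leaving
\begin{align*}
\frac{\sigma}{\rho}\|\x-\x'\|^2+q
\le{}&\psi(\s-\bd')-\psi(\s'-\bd')\\
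&+\psi(\s'-\bd)-\psi(\s-\bd).
\end{align*}
Here $q=0$ for capped prices and $q=\|\bd-\bd'\|^2/\gamma$ for responsive loads.

For capped prices the right side is at most $2\Lambda\|\s-\s'\|_1$, which proves \eqref{eq:hold}. For responsive loads it equals
\[
\frac1\gamma(\s-\s')^\T(\bd-\bd')\le q+\frac{\|\s-\s'\|^2}{4\gamma},
\]
which proves \eqref{eq:lip}.
\end{IEEEproof}

In particular, with responsive loads the mean dispatch is a $\kappa$-Lipschitz function of the load. Its Jacobian exists almost everywhere and has spectral norm at most $\kappa$.

\begin{corollary}\label{cor:dp}
Let Assumptions~\ref{A2} and~\ref{A3} hold with responsive loads, and let $\epsilon,\delta\in(0,1)$ and $\Delta>0$. Let $\mathcal M(\s)$ be $\OPF(\s)$ plus independent centered Gaussian noise of covariance $\nu^2\eye$, where
\[
\nu>\kappa\Delta\sqrt{2\log(1.25/\delta)}\,/\epsilon .
\]
Whenever $\|\s-\s'\|\le\Delta$, every Borel set $\mathcal A$ satisfies
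\[
\Prob(\mathcal M(\s)\in\mathcal A)\le e^\epsilon\,\Prob(\mathcal M(\s')\in\mathcal A)+\delta .
\]
With capped prices, the same holds for $\|\s-\s'\|_1\le\Delta$ if $\kappa\Delta$ is replaced by $\sqrt{2\rho\Lambda\Delta/\sigma}$.
\end{corollary}
\begin{IEEEproof}
For a deterministic map that moves by at most $r$ between neighboring inputs, the inequality holds when $\nu>r\sqrt{2\log(1.25/\delta)}/\epsilon$ \cite[Thm.~A.1]{DR}. Apply this to $\Psi(\cdot,\om)$ for each $\om$, and average over $\om$.
\end{IEEEproof}

The probabilities are taken over both the offers and the noise. The guarantee thus covers one release for each draw of the offers, against an observer who knows their distribution but not their values. The system operator solves the original problem and never needs the twin.

\subsection{Sharpness}

The constant $\kappa$ cannot be lowered. Nor can \eqref{eq:lip} be obtained by holding the offers fixed and averaging.

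\begin{theorem}\label{thm:sharp}
Fix $\rho,\sigma,\gamma>0$ and $\eta\in(0,1)$. For each $m\ge1$ there is a DC network with $2m$ generators and responsive loads, satisfying Assumptions~\ref{A2} and~\ref{A3}, and there are loads $\s\ne\s'$, such that
\[
\liminf_{m\to\infty}\frac{W_\infty(\OPF(\s),\OPF(\s'))}{\|\s-\s'\|}\ge\sqrt\eta\,\kappa .
\]
Moreover, there is $c>0$ such that, when the same offers are used at both loads,
\[
\Prob\Big(\|\OPF(\s)-\OPF(\s')\|\ge c\,m^{1/4}\|\s-\s'\|\Big)\to1 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\subsection{Fluctuations}

The dispatch is discontinuous in $\f$, so concentration inequalities for Lipschitz functions do not apply to it directly. They can be applied to the twin.

Say that a DC network is \emph{paired} if each generator bus $i$ has a single line, without limits, leading to a load bus $j(i)$, and the buses $j(i)$ are distinct. This represents a system in which each generator shares a bus with its own load. The rest of the network is arbitrary.

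\begin{theorem}\label{thm:var}
Let Assumptions~\ref{A2} and~\ref{A3} hold on a paired DC network with responsive loads. For every load $\s$ and every $1$-Lipschitz function $\ell:\Real^n\to\Real$,
\[
\Var\ell(\OPF(\s))\le4\rho^2(1+\kappa)^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

Taking $\ell$ linear bounds the spectral norm of the covariance matrix of the dispatch. For example, total emissions at rates $\mathbf r$ have standard deviation at most $2\rho(1+\kappa)\|\mathbf r\|$, however congested the network is.

\section{Computation}\label{sec:comp}

\subsection{The Density for a General Convex Model}

Let $\cP$ be convex and let $\Phi_\s$ be finite somewhere. The proximal map
\[
P(\bv)=\arg\min_{\x}\ \Phi_\s(\x)+\tfrac12\|\x-\bv\|^2
\]
is $1$-Lipschitz, so its Jacobian $\bQ(\bv)$ exists almost everywhere. A pair $(\x,\y)$ lies in $\Gamma$ exactly when $\x=P(\x-\y)$. Hence the single vector $\bv=\x-\y$ determines the outcome through
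\begin{equation}\label{eq:param}
\x=P(\bv),\qquad \y=P(\bv)-\bv .
\end{equation}

\begin{theorem}\label{thm:dens}
In this setting, let Assumption~\ref{A2} hold, and let $f_i$ and $u_i$ have bounded densities $g_i$ and $h_i$. Then the vector $\bv$ of the outcome has density
\begin{equation}\label{eq:dens}
\big|\det\big(\diag(\boldsymbol\beta)\bQ+\diag(\boldsymbol\alpha)(\eye-\bQ)\big)\big|,
\end{equation}
where $\alpha_i=g_i(y_i)H_i(x_i)$ and $\beta_i=G_i(y_i)h_i(x_i)$ are evaluated at \eqref{eq:param}.
\end{theorem}
\begin{IEEEproof}
Define the Lipschitz map $T:\Real^n\to[0,1]^n$ by $T_i(\bv)=G_i(y_i)H_i(x_i)$. By the chain rule for a Lipschitz function of one variable \cite[Thm.~2.1.11]{Ziemer}, its Jacobian is almost everywhere the negative of the matrix in \eqref{eq:dens}.

As shown in Appendix~\ref{app:twin}, $F_i(x,y)=G_i(y)H_i(x)$. System \eqref{eq:rank} therefore reads $T(\bv)=\mathbf U$, and it has at most one solution for almost every $\mathbf U$. For a Borel set $\mathcal A$, Corollary~\ref{cor:rank} and the area formula \cite[Sec.~3.3]{EG} give
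\begin{align*}
\Prob(\bv\in\mathcal A)&=\int_{[0,1]^n}\#\big(\mathcal A\cap T^{-1}(\mathbf U)\big)\,d\mathbf U\\
&=\int_{\mathcal A}|\det\partial T(\bv)|\,d\bv ,
\end{align*}
as claimed.
\end{IEEEproof}

\subsection{DC Optimal Power Flow}

With rigid loads, $P$ is the projection onto the polyhedron $\{\x:(\x,\s)\in\cP\}$. Let the rows of $\bA$ be a basis for the span of the gradients of its constraints that bind at $\x$. For almost every $\bv$, the map $P$ is locally the projection onto the affine hull of one face, so
\[
\eye-\bQ=\bA^\T(\bA\bA^\T)^{-1}\bA .
\]
When all $\beta_i>0$, put $\mathbf W=\diag(\alpha_i/\beta_i)$. Sylvester's determinant identity turns \eqref{eq:dens} into
\[
\frac{\det(\bA\mathbf W\bA^\T)}{\det(\bA\bA^\T)}\prod_{i=1}^n\beta_i .
\]
The Cauchy--Binet expansion of the numerator has one term for each way of completing the rows of $\bA$ to a basis with capacity constraints. One determinant thus sums over all the independent binding sets compatible with an observed outcome. Given $\bA$, $\boldsymbol\alpha$ and $\boldsymbol\beta$, the likelihood of that outcome takes $O(n^3)$ arithmetic operations.

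\subsection{AC Optimal Power Flow}

Theorem~\ref{thm:dens} applies to the convex relaxations. There, $P(\bv)$ is the solution of a conic program and $\bQ$ is its derivative with respect to $\bv$. This derivative exists almost everywhere with no constraint qualification. Where the conic program is nondegenerate, it can be evaluated by the method of \cite{Agrawal}, which is also used in \cite{ZAL}.

\section{Illustrative Examples}\label{sec:ex}

First, let two generators serve a rigid load $s>0$ without line limits or nameplate ratings. Let $u_1,u_2,-f_1,-f_2$ be independent and standard exponential. The linear program uses the cheaper generator first. So $x_1$ has mass $e^{-s}/2$ at each of $0$ and $s$, and density $e^{-x}e^{-(s-x)}=e^{-s}$ between them.

The twin ignores merit order and curtails the generators by a common amount: $x_i=(u_i-r)_+$ with $r\ge0$. It has $x_1=s$ when $u_1-u_2\ge s$, which has probability $e^{-s}/2$, and symmetrically for $x_1=0$. For $0<x<s$, the substitution $(u_1,u_2)=(x+r,s-x+r)$ gives the density
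\[
\int_0^\infty2e^{-s-2r}\,dr=e^{-s}.
\]
The two dispatch rules have the same law, as Theorem~\ref{thm:twin} predicts.

Second, take a triangle of load buses $a,b,c$. Attach $m$ generators to $a$ and $m$ generators to $b$. Line $(a,b)$ has susceptance $K$, and all other lines have susceptance $1$. Both limits of line $(a,c)$ are zero, and all other line limits and nameplate ratings are infinite. Then $\theta_a=\theta_c$. If $t$ is the flow from $b$ to $c$, and $X_a,X_b$ are the total outputs of the two groups, the served loads are
\begin{equation}\label{eq:tri}
\begin{gathered}
d_a=X_a+Kt,\qquad d_b=X_b-(K+1)t,\\
d_c=t .
\end{gathered}
\end{equation}

With rigid loads, each extra unit of load at $c$ forces $X_b$ up by $K+1$. Since $K$ is arbitrary, Theorem~\ref{thm:sens} has no analogue for rigid loads.

With responsive loads and $K$ of order $\sqrt m$, a unit of load moves an amount of order $\sqrt m$ between the groups. The original problem does this by switching about $\sqrt m$ generators fully on or off, a displacement of order $m^{1/4}$. The twin moves about $m$ generators by about $m^{-1/2}$ each, a displacement of order one. Appendix~\ref{app:sharp} makes this precise.

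\section{Conclusion}

With independent, continuously distributed costs and capacities, the DC OPF operator agrees in law, at each load, with the solution of an explicit convex program. The only property of the network used is monotonicity, so the same twin costs serve all networks, their convex AC relaxations, and price-supported AC solutions. Under hazard rate bounds the twin is strongly convex. With responsive loads or capped prices, this yields sensitivity and privacy bounds in which the network does not appear.

Two cases remain outside the theory. One is offers that couple several quantities, such as ramping costs across periods. The other is repeated releases based on the same offers. Theorem~\ref{thm:sharp} shows that the twin does not describe the joint law in that case.

\appendices

\section{Proofs of Lemmas~\ref{lem:cross} and~\ref{lem:level}}\label{app:lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cross}]
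Assume that $\cD$ is nonempty, and use the coordinates $\tau=x+y$ and $t=y-x$. For two points of $\cD$,
\[
(\tau-\tau')^2-(t-t')^2=4(x-x')(y-y')\le0 .
\]
So $\cD$ is the graph $\tau=r(t)$ of a $1$-Lipschitz function on a set $\mathcal T\subseteq\Real$. Extend $r$ to a $1$-Lipschitz function on $\Real$, and let $z(t)$ be the point of the plane with coordinates $\tau=r(t)$ and $t$.

The function $\chi(t)=t-\phi(r(t))$ is continuous and nondecreasing, and $z(t)\in\cC$ exactly when $\chi(t)=0$. The zeros of $\chi$ form an interval. Since $\cC$ is diffuse, this interval almost surely contains no rational number, and so has at most one point. This proves the first claim.

For $t_1<t_2$, up to a null event, the zero exists and lies in $(t_1,t_2]$ exactly when $\chi(t_1)<0\le\chi(t_2)$. Since $\Prob(\chi(t)\ge0)=F(z(t))$, this event has probability
\[
F(z(t_2))-F(z(t_1)).
\]
These numbers determine the law of the zero. If $\cD$ is compact, then so is $\mathcal T$, and $\Prob(\cC\cap\cD\ne\emptyset)$ is the mass that this law gives to $\mathcal T$.
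\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:level}]
The variable $\phi(\tau)$ has no atoms. Hence, for $0<p<1$, the set $\{t:\Prob(\phi(\tau)\le t)=p\}$ is a nonempty compact interval $[\phi_p^-(\tau),\phi_p^+(\tau)]$. Since $|\phi(\tau)-\phi(\tau')|\le|\tau-\tau'|$ for every realization, both endpoints are $1$-Lipschitz in $\tau$.

For fixed $\tau$, the intervals for different $p$ are disjoint, so only countably many are nondegenerate. Outside a countable set of $p$, the two endpoints therefore agree at every rational $\tau$, and by continuity everywhere. The level set $\{F=p\}$ is then the offer defined by $\phi_p^-$.

For each $\tau$, the map $p\mapsto\phi_p^-(\tau)$ is the quantile function of $\phi(\tau)$. So $\phi_U^-$ is a random offer, and $\phi_U^-(\tau)$ has the law of $\phi(\tau)$. This offer is therefore diffuse with distribution function $F$.
\end{IEEEproof}

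\section{Proof of Theorem~\ref{thm:twin}}\label{app:twin}

\emph{Part 1.} We drop the index $i$. A block offer is the set
\[
\{(x,f):x\le u\}\cup\{(u,y):y\ge f\}.
\]
It is diffuse because $f$ and $u$ have no atoms. The points on it or to its upper left are those with $x\le u$ and $y\ge f$. Hence $F(x,y)=G(y)H(x)$.

The variable $U=H(u)$ is uniform on $(0,1)$. Only countably many values are taken by $H$ at more than one point. So, almost surely, $H(t)>U$ for $t<u$ and $H(t)<U$ for $t>u$. Then $\mu$ is finite and nondecreasing on $(-\infty,u)$. Continuity of $G$ gives $G(\mu(t))H(t)=U$ there.

By Lemma~\ref{lem:level}, the set $\{F=U\}$ is almost surely the graph of $\partial c$ for a closed proper convex function $c$. This set contains the graph of $\mu$ and has no point with $x>u$. Thus $c'=\mu$ almost everywhere on $(-\infty,u)$, and $c=+\infty$ on $(u,\infty)$. Closedness fixes the value at $u$, so $c$ equals $\hat c$ up to a constant.

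The twin offers are therefore the level curves $\{F_i=U_i\}$ with independent uniform $U_i$. Corollary~\ref{cor:rank} proves part~1.

\emph{Part 2.} Let $\mathcal U$ be the set of $\bu$ such that $\x\le\bu$ for some $\x\in\dom\Phi_\s$. Define $\mathcal U^\circ$ in the same way with $\x<\bu$. The first set is $\sigma$-compact and the second is open. If $\bu\notin\mathcal U$, both problems are infeasible.

We claim that $\Prob(\bu\in\mathcal U\setminus\mathcal U^\circ)=0$. This set contains no two points with $\bu<\bu'$. Write each $u_i$ as its quantile function applied to a uniform variable. The quantile functions are strictly increasing because the $H_i$ are continuous. So the preimage of $\mathcal U\setminus\mathcal U^\circ$ in $(0,1)^n$ meets each line parallel to $(1,\dots,1)$ at most once. It is null by Fubini's theorem.

Now let $\bu\in\mathcal U^\circ$. In both problems the objective is lower semicontinuous, finite somewhere, and infinite outside $[\zero,\bu]$. So a minimizer $\x$ exists. The set $\dom\Phi_\s$ meets the interior of the domain of the generation cost, so the subdifferential sum rule applies \cite[Thm.~23.8]{Rock}. It gives a subgradient $\y$ of the generation cost at $\x$ with $-\y\in\partial\Phi_\s(\x)$. That is, $(\x,\y)$ is an outcome.

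By Proposition~\ref{prop:uniq}, the outcome is almost surely unique, and hence so is the optimal dispatch. Equality of the laws follows from part~1.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Measure power in units of $\rho$ and price in units of $\sigma$. This replaces $\gamma$ by $\gamma\sigma/\rho$ and preserves $\kappa$, so we may take $\rho=\sigma=1$.

Use the triangle of Section~\ref{sec:ex} with $K=k\sqrt m$, where $k=\sqrt{\eta/(2\gamma)}$. Let all $u_i$ and $-f_i$ be standard exponential. Put $s_a=s_b=m\eta$, and let $s_c$ change from $1$ to $2$. The next two steps apply both to the original problem and to the twin, each with its random data held fixed as $s_c$ changes. We write $o_P(1)$ for a term that tends to zero in probability.

\emph{Aggregate supply.} At price $y$, a generator supplies $u_i\mathbf 1\{f_i<y\}$ in the original problem, with any value in $[0,u_i]$ allowed when $y=f_i$. In the twin it supplies $(u_i+\min\{y,0\})_+$. In both cases the mean is $e^y$ for $y\le0$.

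Let $X_j(y)$ be the total supply of group $j\in\{a,b\}$. Put
\[
y_0=\log\eta<0,\qquad \zeta_j=\frac{X_j(y_0)-m\eta}{\sqrt m}.
\]
The $\zeta_j$ have mean zero and bounded variance. For fixed $r$, the increment of one generator's supply between $y_0$ and $y_0+r/\sqrt m$ has mean $\eta r/\sqrt m+O(1/m)$ and second moment $O(m^{-1/2})$. Chebyshev's inequality gives
\begin{equation}\label{eq:exp}
\frac{X_j(y_0+r/\sqrt m)-m\eta}{\sqrt m}=\zeta_j+\eta r+o_P(1).
\end{equation}
The left side is monotone in $r$. Hence \eqref{eq:exp} holds uniformly for bounded $r$, for any choice of values at the jumps.

\emph{Optimality.} Put $\lambda_j=(s_j-d_j)/\gamma$. By \eqref{eq:tri}, the optimality conditions are
\begin{align*}
X_a(\lambda_a)+\gamma\lambda_a&=m\eta-Kt,\\
X_b(\lambda_b)+\gamma\lambda_b&=m\eta+(K+1)t,\\
t+\gamma\big[(K+1)\lambda_b-K\lambda_a\big]&=s_c .
\end{align*}
For each $t$, the first two determine a nonincreasing function $\lambda_a(t)$ and a nondecreasing function $\lambda_b(t)$. The $\zeta_j$ are tight, so \eqref{eq:exp} and monotonicity give, uniformly for bounded $t$,
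\begin{align*}
\sqrt m\,(\lambda_a(t)-y_0)&=(-kt-\zeta_a)/\eta+o_P(1),\\
\sqrt m\,(\lambda_b(t)-y_0)&=(kt-\zeta_b)/\eta+o_P(1).
\end{align*}

The left side of the third condition is increasing in $t$. Since $2\gamma k^2=\eta$, it equals $2t+\zeta+o_P(1)$ uniformly for bounded $t$, where $\zeta=\gamma y_0+\gamma k(\zeta_a-\zeta_b)/\eta$ is tight. Therefore
\[
t=(s_c-\zeta)/2+o_P(1).
\]
When $s_c$ increases by one, the increments of $X_a/\sqrt m$, $X_b/\sqrt m$ and $\sqrt m\,\lambda_b$ thus converge in probability to $-k/2$, $k/2$ and $k/(2\eta)$.

\emph{The first claim.} The function $\ell(\x)=(X_b-X_a)/\sqrt{2m}$ is $1$-Lipschitz. Its increment converges in probability to $k/\sqrt2=\sqrt\eta\,\kappa$. In the twin this increment is at most $\kappa$ in absolute value, by the proof of Theorem~\ref{thm:sens}. So its mean has the same limit. By Theorem~\ref{thm:twin}, the mean increment is the same in the original problem. It is a lower bound for $W_\infty$ because $\ell$ is $1$-Lipschitz.

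\emph{The second claim.} In the original problem, each generator in group $b$ whose cost lies strictly between the two values of $\lambda_b$ moves from $0$ to $u_i$. Since $u_i^2$ has mean $2$, the argument for \eqref{eq:exp} also gives
\begin{multline*}
\frac1{\sqrt m}\sum_{i\text{ in group }b}u_i^2\,\mathbf 1\{r<\sqrt m(f_i-y_0)<r'\}\\
=2\eta(r'-r)+o_P(1)
\end{multline*}
uniformly for bounded $r<r'$. The two values of $\sqrt m(\lambda_b-y_0)$ are tight and differ by $k/(2\eta)+o_P(1)$. The squared displacement is therefore at least $(k+o_P(1))\sqrt m$, and $c=\sqrt{k/2}$ suffices.

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

Let $\bM$ be the matrix that places $x_i$ in coordinate $j(i)$, so that $\bM^\T\bM=\eye$. In a paired network, $(\x,\bd)\in\cP$ exactly when $\zero\le\x\le\bar\x$ and $\bM\x-\bd\in\mathcal Q$. Here $\mathcal Q$ is the polyhedron of feasible net injections at the load buses. On the box $[\zero,\bar\x]$ we therefore have
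\[
\Phi_\s(\x)=\frac{\operatorname{dist}(\bM\x-\s,\mathcal Q)^2}{2\gamma}.
\]
The right side has gradient $-\bM^\T\lam$, where
\[
\gamma\lam=\Pi(\bM\x-\s)-(\bM\x-\s)
\]
and $\Pi$ is the projection onto $\mathcal Q$. The identity minus $\Pi$ is firmly nonexpansive. So any $\x,\x'$ and their vectors $\lam,\lam'$ satisfy
\begin{equation}\label{eq:coco}
(\lam-\lam')^\T\bM(\x-\x')\le-\gamma\|\lam-\lam'\|^2 .
\end{equation}

Let $\x=\Psi(\s,\om)$. By optimality, $x_i$ minimizes $\hat c_i(t)-\lambda_{j(i)}t$ over $[0,\bar x_i]$. For $0\le t<u_i$, the inequality $\mu_i(t)\le y$ is equivalent to $R_i(t)\le\omega_i+\log G_i(y)$. Hence $x_i=S_i(\lambda_{j(i)},\omega_i)$, where
\[
S_i(y,\omega)=\min\Big\{\bar x_i,\ R_i^{-1}\big((\omega+\log G_i(y))_+\big)\Big\}.
\]
By Assumption~\ref{A3}, $S_i$ is nondecreasing and $(\rho/\sigma)$-Lipschitz in $y$, and it is $\rho$-Lipschitz in $\omega$.

Let $\x'=\Psi(\s,\om')$, and write $\x-\x'=\mathbf a+\mathbf b$ with
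\begin{align*}
a_i&=S_i(\lambda_{j(i)},\omega_i)-S_i(\lambda'_{j(i)},\omega_i),\\
b_i&=S_i(\lambda'_{j(i)},\omega_i)-S_i(\lambda'_{j(i)},\omega_i').
\end{align*}
Then $\|\mathbf b\|\le\rho\|\om-\om'\|$ and $(\lam-\lam')^\T\bM\mathbf a\ge(\sigma/\rho)\|\mathbf a\|^2$. Substituting in \eqref{eq:coco} gives
\[
\frac\sigma\rho\|\mathbf a\|^2\le\|\lam-\lam'\|\,\|\mathbf b\|-\gamma\|\lam-\lam'\|^2\le\frac{\|\mathbf b\|^2}{4\gamma}.
\]
Thus $\|\mathbf a\|\le\kappa\|\mathbf b\|$, and $\Psi(\s,\cdot)$ is $\rho(1+\kappa)$-Lipschitz.

The standard exponential law satisfies a Poincar\'e inequality with constant $4$, and so do its products \cite{BL}. In particular, an $L$-Lipschitz function of independent standard exponential variables has variance at most $4L^2$. Apply this to $\ell(\Psi(\s,\om))$, which has the law of $\ell(\OPF(\s))$.

\end{document}
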